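# Adaptive Bandits with Long Memory: Regret bounds that do not count histories

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit games in which regret is measured against all strategies that depend on the last $m$ actions. With $A$ actions, the known bound at time $T$ is $\tilde O(\sqrt{A^{m+1}T})$, which is void once $m$ exceeds $\log_A T$. We determine what can be achieved with longer memory, for three kinds of opponents.

(1) If the reward distribution is an arbitrary fixed function of the last $m$ actions, the minimax regret is $\tilde\Theta(m^{1/2}A^{1/4}T^{3/4})$ for $A\ge5$ and $200\ln T\le m\le\sqrt{T/A}$. The upper bound extends to every opponent that forgets its past in $m$ rounds, whatever its hidden state space.

(2) If the rewards are adversarial but oblivious, the regret is at most $\mathrm{poly}(A,\log T)\sqrt{mT}$.

(3) If the opponent is arbitrary, the regret is linear.

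Both algorithms are tractable, and neither enumerates histories or models.

## 1 Introduction

A patient's response to today's drug may depend on every drug taken during the previous months. Maillard and Munos [15] proposed to handle such effects by grouping histories into classes and competing with the best action of each class. With $C$ classes their regret is $\tilde O(\sqrt{TAC})$, which they show to be tight for the worst grouping. Their principal example groups histories by the last $m$ actions, so that $C=A^m$. With two drugs and a memory of a hundred days, no realistic horizon is long enough for this bound.

More formally, at each round $t\le T$ the player chooses $a_t$ in a set $\mathcal A$ of $A\ge2$ actions. The opponent simultaneously chooses $r_t:\mathcal A\to[0,1]$, and the player observes only $r_t(a_t)$. We ask whether the regret has to be exponential in $m$.

**Motivating example** Let $A=2$, and suppose that the rewarded action is an unknown Boolean function of the last $m$ actions. Learning this function takes $2^m$ rounds. The player, however, decides which histories occur. It can replay a word $w$, try one further action, append the correct action to $w$, and start again. Each replay loses at most $m+1$ rounds, and there are $O(\sqrt T)$ replays. The player therefore wins all but $O(m\sqrt T)$ rounds while learning almost none of the function.

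**Adaptive opponents** We use the regret of [15], in which the comparison strategy is evaluated on the history that actually occurred. Policy regret [2, 13] uses the history that the comparison strategy would have produced. It is necessarily exponential in $m$, since the opponent may reward a single secret word of length $m$. The two notions coincide in the example above, and whenever the best mean reward is the same after every history.

**History-dependent regret in the literature** The meta algorithm of [15] for a pool of models was improved in [1, 14], but the cost of the classes of each model remains. Mohri and Yang [16] study swap regret conditioned on the last actions, with bounds that are also exponential in the memory. So are the worst-case learning times of context-tree methods [10].

Replaying a word in order to recover a known state goes back to homing sequences [18, 19] and to games against computationally bounded opponents [11, 12]. The guarantees for automata in those works scale with the number of states, here $A^m$. To our knowledge, no bound polynomial in $m$ was known for arbitrary stochastic opponents of memory $m$.

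**Tractability** The algorithms of [15] keep one learner per model and one table entry per class. The pool of all models of memory $m$ is doubly exponential in $m$. Our bounds hold for this whole pool, and our algorithms use time $\mathrm{poly}(A,\log T)$ per round.

**Our contribution** The results are summarized below.

| Opponent | Upper bound | Lower bound |
|---|---|---|
| Constrained | $O(m^{1/2}A^{1/4}T^{3/4})$, Theorem 1 | $\tilde\Omega(m^{1/2}A^{1/4}T^{3/4})$, Theorem 2 |
| Oblivious | $\tilde O(A^9\sqrt{mT})$, Theorem 3 | $\Omega(\sqrt{AT})$, from [4] |
| Arbitrary | $T$ | $\Omega(T)$, Theorem 4 |

Thus, for fixed $A\ge5$ and polylogarithmic $m\ge200\ln T$, the minimax exponents are exactly $3/4$, $1/2$ and $1$. The exponential cost of memory requires an opponent that both reacts to the player and changes its rule over time. Moreover, with long memory the stochastic problem is harder than the oblivious adversarial one.

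Section 2 treats constrained opponents and Section 3 the other two cases. The longer proofs are in the appendix.

## 2 Definitions and results for constrained opponents

### 2.1 Models of opponents

We set $a_t=a_0$, a fixed action, for $t\le0$. The regret against memory $m$ is

$$R_T^m=\sup_{g:\mathcal A^m\to\mathcal A}\ \mathbb E\sum_{t=1}^T\Big[r_t\big(g(a_{t-m},\dots,a_{t-1})\big)-r_t(a_t)\Big].$$

This is the adversarial $\Phi_m$-regret of [15]. It dominates their $\Phi_\Theta$-regret for any pool $\Theta$ of models that depend on the last $m$ actions. We write $R_T^\infty\ge R_T^m$ when $g$ may be any function of $(a_1,\dots,a_{t-1})$.

**Definition 1** *An opponent is oblivious if $r_1,\dots,r_T$ are fixed in advance. It is $m$-constrained if the law of $r_t$ given the past is a fixed function of $(a_{t-m},\dots,a_{t-1})$.*

For an $m$-constrained opponent, $R_T^m=R_T^\infty$ is the stochastic $\Phi_m$-regret of [15]. It compares each action with the best one at the current history. Our upper bound holds under a weaker assumption.

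**Definition 2** *An opponent is $(m,\delta)$-forgetful if there is a function $f:\mathcal A^*\times\mathcal A\to[0,1]$ with the following property. Conditionally on anything that happened before a round $t$, if a word $w$ with $|w|\ge m$ is played from round $t$ on, then the expectation of $r_{t+|w|}(a)$ is within $\delta$ of $f(w,a)$ for every $a$.*

**Examples:**

- An $m$-constrained opponent is $(m,0)$-forgetful.
- Let rewards be drawn from a hidden Markov state, on any state space, whose transition kernel depends on the action. If every kernel contracts total variation by a factor $1-\alpha$, the opponent is $(\lceil\alpha^{-1}\ln T\rceil,1/T)$-forgetful.

### 2.2 Upper bound on the regret

We use the bandit algorithm INF [3] as a subroutine. Over $n$ rounds, against any adaptive sequence of rewards in $[0,1]$, its expected regret with respect to each fixed action is at most $\sqrt{8An}$ [6, Theorem 5.7].

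> **Parameter:** an integer $n\ge1$. Let $w_0$ be the empty word.
>
> For each stage $j=1,2,\dots$
>
> (1) Start a new copy of INF with horizon $n$.
>
> (2) Run $n$ episodes. In each one, play $w_{j-1}$, then play the action proposed by INF and give INF its reward.
>
> (3) Draw $b_j$ uniformly among the $n$ proposals, and set $w_j=w_{j-1}b_j$.

Figure 1: The Replay algorithm.

**Theorem 1** *For $n\le T$, Replay satisfies, simultaneously for all $(m,\delta)$ and all $(m,\delta)$-forgetful opponents,*

$$R_T^\infty\le3(m+1)\sqrt{nT}+T\sqrt{8A/n}+4\delta T.$$

*In particular, if $m\ge 1$, $m^2A\le T$ and $n=\lceil\sqrt{AT}/m\rceil$, then*

$$R_T^\infty\le11\,m^{1/2}A^{1/4}T^{3/4}+4\delta T.$$

*Proof:* The schedule of episodes is deterministic. If stage $j$ begins by time $T$, then $nj(j-1)/2<T$. So at most $n+\sqrt{2nT}\le3\sqrt{nT}$ episodes begin. We charge regret $1$ to the first $m$ rounds and to the last round of each episode.

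Any other round occupies a position $j>m$ in an episode of a stage later than $j$. Condition on the past at the start of that episode. This fixes all the actions up to the round considered, and hence the action of $g$. The conditional regret of the round is therefore at most $\Gamma_j+2\delta$, where

$$\Gamma_j=\max_af(w_{j-1},a)-f(w_{j-1},b_j).$$

During stage $j$, the rewards faced by INF have means within $\delta$ of $f(w_{j-1},\cdot)$, conditionally on the start of each episode. Apply the guarantee of INF to a maximizer of $f(w_{j-1},\cdot)$ and divide by $n$. This gives $\mathbb E\,\Gamma_j\le\sqrt{8A/n}+2\delta$, and the first bound follows. For the second, use $m+1\le2m$ and $n\le\frac32\sqrt{AT}/m$. □

If $m$ is unknown, the choice $n=\lceil\sqrt{AT}\rceil$ gives $O(mA^{1/4}T^{3/4}+\delta T)$ for all $m\ge1$ at once.

### 2.3 Lower bound on the regret

Replay learns from only one round of each episode. Nevertheless, its dependence on all three parameters is optimal up to a logarithmic factor.

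**Theorem 2** *There are absolute constants $c>0$ and $T_0$ such that the following holds for $T\ge T_0$, $A\ge5$ and $200\ln T\le m\le\sqrt{T/A}$. For every player there is an $m$-constrained opponent with*

$$R_T^m\ge c\,\frac{m^{1/2}A^{1/4}T^{3/4}}{\ln^{3/2}T}.$$

The proof is in Appendices A.1 and A.2. The difficulty is that any window of $m$ actions can be reached from any other in $m$ rounds, so a player might return cheaply to the windows it has studied.

To prevent this, our opponent requires the player to spell out secret strings determined by earlier windows. The windows reachable with few mistakes then form a forest, and restarting a descent costs about $m/\log T$ mistakes.

Each window also carries a bandit problem with an unknown baseline. Solving it requires trying several actions, and trying an unusual action sends the player down another branch. With $K$ descents and gaps $\varepsilon$, only about $K\varepsilon^2/A$ of these problems can be solved, and each is met at most $K$ times. The regret is thus about $\varepsilon T$ unless $K\gtrsim\sqrt{AT}/\varepsilon$, and in that case it is about $mK$.

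## 3 Playing against an unconstrained opponent

### 3.1 Oblivious opponents

One could hold each action for much longer than $m$ rounds, as in [2], and minimize swap regret [5]. This treats each switch as a cost of $m$. It cannot give a rate better than $T^{2/3}$, by the lower bound of [9] for bandits with switching costs.

We use short blocks instead, of length about $m\log T$. A strategy of memory $m$ then sees the current action, the previous one, and possibly the time since the last switch. The first two are handled by swap regret conditioned on the previous action, as in [16].

The third is a clock, which the strategy could use to follow fast variations of the rewards. We make the block lengths random and prove that this clock is almost useless.

> **Parameters:** $k=\lceil2\log_2T\rceil$, $\rho=1/(2m)$, $\eta=A^{-6}(mT)^{-1/2}$. Set $\hat L_a(c,b)=0$ for all $a,b,c\in\mathcal A$.
>
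> Let $Q_a$ be the stochastic matrix with $Q_a(c,b)\propto e^{-\eta\hat L_a(c,b)}$, and let $x_a$ be its stationary distribution.
>
> For each block, with $a$ the action of the previous block (initially $a_0$):
>
> (1) Set $p=x_a$ and draw $b\sim p$.
>
> (2) At each round $t$ of the block, play $b$ and add $p(c)(1-r_t(b))/p(b)$ to $\hat L_a(c,b)$ for every $c$.
>
> (3) After each round, a *tick* occurs independently with probability $\rho$. The block ends at its $k$-th tick.

Figure 2: The Random-Blocks algorithm.

**Theorem 3** *For all $m\ge1$ and $T\ge2$, and against any oblivious opponent, Random-Blocks satisfies*

$$R_T^m=O\big(A^9\sqrt{mT}\,\ln^{11}T\big).$$

The proof is in Appendices A.3 and A.4. Its main ingredient is a general fact (Lemma 3): when the transition probabilities of a lazy finite Markov chain drift slowly, even in response to the chain's own trajectory, its law moves little. No mixing assumption is needed. This matters here, because a learner that has found a good action mixes very slowly.

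### 3.2 Arbitrary opponents

**Theorem 4** *Let $m\ge30\ln T$. For every player there is an opponent, whose rewards are functions of the past actions and observed rewards, such that $R_T^m\ge(T-m-1)/24$.*

*Proof:* Call a round *predictable* if some action has probability greater than $7/8$ given the past actions and observed rewards. Call it *fresh* if its window $w$ of the last $m$ actions has not occurred before. Draw $g:\mathcal A^m\to\mathcal A$ uniformly, and define the rewards as follows.

- In a predictable round, the likeliest action receives $0$ and the others receive $1$.
- In any other fresh round, $g(w)$ receives $1$ and the others receive $0$.
- In the remaining rounds, all rewards are $0$.

Compare the player with the equal mixture of $g$ and a uniformly drawn constant action. In a predictable round, the mixture earns at least $1/4$ and the player at most $1/8$. In the other fresh rounds $g(w)$ is independent of the past, so the mixture gains $(1-1/A)/2\ge1/4$ over the player. Let $F$ and $P$ be the numbers of fresh and of predictable rounds. The average regret is at least $\mathbb E[F+2P]/24$.

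Fix $s<t$ with $t>m$. For the windows at $s$ and $t$ to agree, each $a_{t-j}$ with $1\le j\le m$ must equal the earlier action $a_{s-j}$. The probability that this happens while at least $m/2$ of these $m$ rounds are unpredictable is at most $(7/8)^{m/2}\le T^{-2}$. Also, at most $2P$ rounds have more than $m/2$ predictable rounds in their window. Hence $T-m\le\mathbb E[F+2P]+1$, and some $g$ gives the claim. □

## Future works

Theorem 2 does not cover $A\le4$ or $m<200\ln T$. We expect the minimax regret against constrained opponents to be close to $\min\{T,\ m^{1/2}A^{1/4}T^{3/4},\ \sqrt{A^{m+1}T}\}$ throughout. In Theorem 3 only the exponent of $T$ is shown to be optimal, and the exponent of $A$ is surely not. Finally, our comparison strategies read actions only. It would be useful to know which models that also read rewards admit bounds free of the number of classes.

## A Technical proofs

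### A.1 The opponent of Theorem 2

In this section and the next, $T$ is large and all implied constants are absolute. Set

$$A'=\Big\lfloor\frac{A-1}2\Big\rfloor,\qquad \ell=\Big\lfloor\frac m7\Big\rfloor,\qquad \kappa=\lceil4\log_2T\rceil,\qquad J=\lceil2\log_2T\rceil,$$

$$\theta=\Big(\frac{m^2A}T\Big)^{1/4}\le1,\qquad n_0=\lceil\theta^{-2}\rceil,\qquad \varepsilon=\frac{\theta}{50J\sqrt{\ln T}}.$$

Then $A'\ge2$, $4\kappa\le\ell\le\sqrt T/7$ and $n_0J^2\varepsilon^2\ln T\le10^{-3}$.

The actions are a *marker* $\#=a_0$, the pairs $(x,i)$ of a *bit* $x\in\{0,1\}$ and a *choice* $i\in\{1,\dots,A'\}$, and possibly one spare action. Let $v_t=a_{t-4\ell}\cdots a_{t-1}$, and let $\tau(t)$ be the last round before $t$ whose action is $\#$.

For every word $v$ of length $4\ell$, draw independently:

- a uniform string $\sigma_v\in\{0,1\}^\ell$;
- a uniform *special* choice $i_v$;
- a level $k_v\in\{-J,\dots,J\}$, with $\mathbb P(k_v=k)=p_k\propto2^{-|k|}$.

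Write $k^+=k+1$ for $k<J$, and $J^+=-J$. Set $\mu_v(i)=\frac12+\varepsilon k_v$ for $i\ne i_v$, and $\mu_v(i_v)=\frac12+\varepsilon k_v^+$.

Let $j=t-\tau(t)$. If $j\le\ell$, the *correct* actions at round $t$ are the pairs with bit $\sigma_{v_{\tau(t)}}(j)$. Otherwise only $\#$ is correct. Any other action is an *error*, and in particular all rounds $t\le0$ are errors. Round $t$ is *calm* if the preceding $2\ell$ rounds contain at most $\ell/(4\kappa)$ errors.

The rewards are as follows.

- An error receives $0$.
- A correct pair $(x,i)$ at a calm round receives a Bernoulli reward of mean $\mu_{v_t}(i)$. We call this a *trial* of $i$ at $v_t$.
- Any other correct action receives $1/2$.

Correctness depends on the last $5\ell$ actions and calmness on the last $7\ell$. So every draw defines an $m$-constrained opponent.

Let $R$ be the regret averaged over the draw, and let $E$ be the number of errors in rounds $1,\dots,T$. Each error costs at least $1/4$, so $\mathbb E[E]\le4R$. Each error is among the $2\ell$ preceding rounds of at most $2\ell$ rounds, so at most $2\ell+8\kappa E$ rounds are not calm. Define

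$$K=3+8\kappa E/\ell .$$

A *tag* is the bit string of $\kappa$ consecutive pair actions. An *anchor* is a word $v_\tau$ with $\tau\ge0$ and $a_\tau=\#$. It is *born* at the first such $\tau$.

Let $G$ be the event that, at the birth of each anchor $y$, the length-$\kappa$ substrings of $\sigma_y$ differ from those of all earlier anchors and from all tags played so far. At that moment $\sigma_y$ is independent of the play and of the earlier anchors' strings. Therefore

$$\mathbb P(G^c)\le(T+1)\,\ell\,(T\ell+T)\,2^{-\kappa}\le1/T.$$

Let $N_v(i)$ be the number of trials of $i$ at $v$, and let $N_v=\sum_iN_v(i)$.

**Lemma 1** *On $G$, we have $N_v\le K$ for every $v$, and*

$$\sum_v\Big(N_v-\max_iN_v(i)\Big)\le K(1+\log_2T).$$

*Proof:* **Step 1. A shared tag identifies the past.** Suppose that two rounds $s,s'$ are preceded by the same $2\ell$ actions, and that each has at most $\ell/(4\kappa)$ errors among its $\ell$ preceding rounds. We claim that $v_s=v_{s'}$.

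At most $\ell/(2\kappa)$ of these $\ell$ positions are errors in either history, and at most one of the others is a marker. Since $\lfloor\ell/\kappa\rfloor>\ell/(2\kappa)+1$, some $\kappa$ consecutive positions are correct pairs in both histories.

The marker preceding these positions lies within the $2\ell$ common actions. Their tag is a substring of the strings of both anchors, so on $G$ the two anchors coincide. Thus the $4\ell$ actions before the marker also agree, which proves the claim.

**Step 2. Each window has at most one parent.** Let $U=\{v_t:t\text{ calm}\}$. For $v\in U$, fix a calm round $c(v)$ with $v_{c(v)}=v$. Call $t$ a *visit* if $v_t\in U$, whether or not $t$ is calm. For consecutive visits $s<t$ with $d=t-s\le\ell$, draw an edge from $u=v_s$ to $v=v_t$.

The rounds $c(u)$ and $c(v)-d$ are preceded by the same $4\ell-d\ge2\ell$ actions, and both satisfy the error condition of Step 1. Hence $v_{c(v)-d}=u$, and $t$ and $c(v)$ are preceded by the same $4\ell+d$ actions.

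It follows that $d$ is the least positive integer with $v_{c(v)-d}\in U$. So $v$ determines $d$, its parent $u$, and the action $a_s$.

**Step 3. There is no cycle.** Order the tags by the time at which they are first played. Let $v\in U$. As in Step 1, the $\ell$ rounds before $c(v)$ contain a tag that is a substring of $\sigma_y$, where $y=v_\tau$ and $c(v)-2\ell\le\tau<c(v)$. This anchor $y$ contains the first half of $v$. On $G$ the tag is first played after the birth of $y$. So $v$ contains a tag that is later than every tag in its first half.

A directed cycle would spell a periodic word, covered by windows of $U$ whose starting points are at most $\ell$ apart. This word contains tags, and each of them lies in the first half of one of these windows. Every tag of the word would then have a later one in the word. This is impossible, since there are finitely many tags.

**Step 4. Count the descents.** The graph is thus a forest directed away from its roots. The sequence of visits splits into descending paths, and a new path begins only after at least $\ell$ consecutive rounds that are not calm. So there are at most $\min(K,T)$ paths, and $N_v\le K$.

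We now use the heavy-path decomposition [20]. Weight each node by the number of paths that end in its subtree. At each internal node, call *main* an edge to a child of largest weight. Any other edge at least halves the weight, so a path uses at most $\log_2T$ such edges.

The main edge at $v$ determines one action, by Step 2. Thus every trial at $v$, except those of one choice, either follows a non-main edge or ends a path. This gives the second bound. □

### A.2 Proof of Theorem 2

We reveal all the strings $\sigma_v$ to the player. Condition on these strings, on the player's randomness and on the history, including the current action. The pairs $(k_v,i_v)$ are then independent, and the posterior of each depends only on the trials at $v$.

A choice $i$ is *settled* at $v$ once both $N_v(i)\ge n_0$ and $N_v-N_v(i)\ge n_0$. The node $v$ is *open* while at most $A'/2$ of its choices are settled.

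**Step 1. Small samples say little.** For each $v$ and $i$, consider two sequences: the trials of $i$ at $v$, and the trials of the other choices at $v$. Call a history *typical* if, in every such sequence and for every $n\le n_0$, the sum $W$ of the first $n$ rewards (if they exist) satisfies

$$|W-n/2|\le\sqrt{3n_0\ln T}+n_0J\varepsilon .$$

At most $T$ nodes are tried. By the maximal Azuma–Hoeffding inequality, the history ever becomes atypical with probability at most $2A'T\cdot2T^{-6}\le T^{-3}$.

For $|x|\le J\varepsilon\le1/4$, the log-likelihood ratio of such a sample between the means $\frac12+x$ and $\frac12$ is

$$\Big(W-\frac n2\Big)\ln\frac{1+2x}{1-2x}+\frac n2\ln(1-4x^2).$$

On a typical history its absolute value is at most $5J\varepsilon\sqrt{3n_0\ln T}+7.5\,n_0J^2\varepsilon^2\le\frac12\ln2$. So the likelihoods of the sample at any two levels are within a factor $2$.

**Step 2. Unsettled choices remain uncertain.** Let $\Lambda_i(k)$ and $\Lambda_{-i}(k)$ be the likelihoods at level $k$ of the two sequences associated with $v$ and $i$. The posterior probability that $i_v=i$ is proportional to

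$$\sum_kp_k\Lambda_i(k^+)\Lambda_{-i}(k).$$

Compare this sum with $\sum_kp_k\Lambda_i(k)\Lambda_{-i}(k)$, which does not depend on $i$. Suppose that the history is typical and that $i$ is unsettled.

- If $N_v(i)<n_0$, the two sums are within a factor $2$ by Step 1.
- If $N_v-N_v(i)<n_0$, reindex the second sum by $k^+$. Since $p_{k^+}/p_k\in[\frac12,2]$, the sums are within a factor $4$.

Consequently, if $q$ choices are unsettled, each has posterior probability at most $16/(15+q)$. At an open node we have $q\ge\max(2,A'/2)$; note that for $A'=2$ both choices settle at the same time. So, on a typical history, an unsettled choice at an open node is special with probability at most

$$\min\big(16/17,\ 32/A'\big).\tag{1}$$

**Step 3. Few nodes are solved.** Call $v$ *solved* if at the end of the game it is not open, or its special choice is settled. Let $Z$ be the number of solved nodes and $S$ the number of settled pairs $(v,i)$.

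At most $2S/A'$ nodes are not open. Whether a trial settles a given choice is known before its reward is drawn, so (1) applies to each choice that becomes settled at an open node. Hence

$$\mathbb E[Z]\le34\,\mathbb E[S]/A'+T^{-2}.$$

Moreover,

$$n_0S\le\sum_{v,i}\min\big(N_v(i),\,N_v-N_v(i)\big)\le2\sum_v\Big(N_v-\max_iN_v(i)\Big).$$

We use Lemma 1 on $G$ and the bound $2T$ on $G^c$. As $An_0\le2T$, we obtain

$$\mathbb E[Z]=O\Big(\frac{\mathbb E[K]\ln T}{An_0}\Big).\tag{2}$$

**Step 4. Account for all the rounds.** Every round is of one of four types.

- *Rounds that are not trials.* These are errors, rounds that are not calm, or correct markers. Their expected number is at most $4(8\kappa+1)R+2\ell+T/\ell+1$.
- *Trials of a choice that is not special.* Each costs $\varepsilon$ unless $k_v=J$. Some tried node has $k_v=J$ with probability at most $T2^{-J}\le1/T$. Their expected number is thus at most $R/\varepsilon+1$.
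- *Trials of the special choice at an unsolved node.* At the time of the trial, the node is open and the choice is unsettled. By (1), their expected number is at most $16T/17+1$.
- *Trials at solved nodes.* On $G$ there are at most $\min(T,KZ)\le\sqrt{TKZ}$. By the Cauchy–Schwarz inequality, their expected number is at most $\sqrt{T\,\mathbb E[K]\,\mathbb E[Z]}+1$.

If $R>\varepsilon T/200$, the theorem holds, because $\theta T=m^{1/2}A^{1/4}T^{3/4}$.

Otherwise the first type contributes $o(T)$, since $\kappa\varepsilon\to0$, and the second contributes at most $T/200+1$. So $\sqrt{T\,\mathbb E[K]\,\mathbb E[Z]}\ge T/20$ for large $T$. Together with (2), this gives

$$\mathbb E[K]=\Omega\Big(\sqrt{\frac{TAn_0}{\ln T}}\Big)=\Omega\Big(\frac{\theta T}{m\sqrt{\ln T}}\Big).$$

The right-hand side tends to infinity, since $\theta T/m=\sqrt{AT}/\theta$. Finally, $\mathbb E[K]\le3+32\kappa R/\ell$, so $R=\Omega(\theta T/\ln^{3/2}T)$. Some draw of the opponent has regret at least $R$. □

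### A.3 Slowly drifting Markov chains

The norm of a matrix is its operator norm on $\ell_\infty$, that is, its largest absolute row sum. A stochastic matrix is *lazy* if its diagonal entries are at least $1/2$. Two stochastic matrices are *$\Delta$-close* if their corresponding off-diagonal entries are within a factor $e^\Delta$ of each other.

Deriving decay of $X^d(X-I)$ from a resolvent bound is a classical technique [17]. We need bounds that depend only on the number of states, and that are stable under relative perturbations.

**Lemma 2** *Let $X,X'$ be lazy and $\Delta$-close on $N$ states, and let $D_d(X)=X^d(X-I)$. For all $d\ge0$,*

$$\|D_d(X)\|=O\Big(N^4\,\frac{\ln(d+2)}{d+1}\Big),\qquad \|D_d(X')-D_d(X)\|=O\Big(N^7\Delta\,\frac{\ln(d+2)}{d+1}\Big).$$

*Proof:* Let $H(z)=(z-1)(z-X)^{-1}$, and let $\tilde H$ be the same function for $X'$.

**Step 1. We show that $\|H(z)\|\le512N^2$ for $1<|z|\le2$.** Let $f$ be a complex vector with $\|f\|_\infty=1=f(y_0)$, and put $\gamma=\|(z-X)f\|_\infty$. We must show that $\gamma\ge|z-1|/(512N^2)$. Let $\omega=|1-1/z|$, so that $|z-1|/2\le\omega\le|z-1|$.

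Suppose first that $N\omega>1/2$. Since $2X-I$ is stochastic,

$$\gamma\ge|z-\tfrac12|-\tfrac12=\frac{|z|^2-\mathrm{Re}\,z}{|z-\frac12|+\frac12}\ge\frac{|z-1|^2}6\ge\frac{|z-1|}{12N}.$$

Otherwise, put $q=\lfloor1/(2N\omega)\rfloor\ge1/(4N\omega)$. Telescoping gives $|z^{-t}(X^tf)(y_0)-1|\le t\gamma$ for every $t$. So some state $y_t$ satisfies $\mathrm{Re}(z^{-t}f(y_t))\ge1-t\gamma$. As $|z^{-t}f(y_t)|\le1$, this implies

$$|z^{-t}f(y_t)-1|\le\sqrt{2t\gamma}.$$

Two of the states $y_0,y_q,\dots,y_{Nq}$ coincide. If $h\in[q,Nq]$ is the difference of their indices, then

$$|1-z^{-h}|\le2\sqrt{2Nq\gamma}\le2\sqrt{\gamma/\omega}.$$

On the other hand $h\omega\le1/2$, so the binomial expansion gives $|1-z^{-h}|\ge h\omega-(h\omega)^2\ge1/(8N)$. Hence $\gamma\ge\omega/(256N^2)$, as required.

**Step 2. We show that $\|\tilde H(z)-H(z)\|=O(N^5\Delta)$ on the same set.** Put $\lambda=|z-1|$ and $z_0=1+\lambda$. We use the matrix-forest theorem [7]. Give each spanning forest directed towards its roots the weight $\prod X(u,v)/\lambda$, the product being over its edges. The theorem states that the $(i,j)$ entry of $H(z_0)$ is the fraction of the total weight carried by forests in which the root of $i$ is $j$.

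Forests have fewer than $N$ edges. So the entries of the stochastic matrices $H(z_0)$ and $\tilde H(z_0)$ are within a factor $e^{2N\Delta}$, and $\|\tilde H(z_0)-H(z_0)\|\le4N\Delta$.

The resolvent identity gives

$$\tilde H(z)-H(z)=\frac{z-1}{\lambda}\,\tilde B\,\big[\tilde H(z_0)-H(z_0)\big]\,B,$$

where $B=(z_0-X)(z-X)^{-1}=I+\frac{z_0-z}{z-1}H(z)$, and $\tilde B$ is defined likewise from $X'$. Since $|z_0-z|\le2\lambda$, both have norm $O(N^2)$ by Step 1.

**Step 3. Extract the coefficients.** For $|z|>1$ we have $H(z)=I+\sum_{d\ge0}D_d(X)z^{-d-1}$, and the derivative of $H$ is $(H-H^2)/(z-1)$. Therefore

$$-(d+1)D_d(X)=\frac1{2\pi i}\oint z^{d+1}\,\frac{H(z)-H(z)^2}{z-1}\,dz$$

on the circle $|z|=1+1/(d+1)$. On this circle $|z|^{d+1}\le e$ and $\oint|dz|/|z-1|=O(\ln(d+2))$. By Steps 1 and 2, $H-H^2$ has norm $O(N^4)$, and it changes by $O(N^7\Delta)$ when $X$ is replaced by $X'$. □

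**Lemma 3** *Let $(Y_t,X_t)$ be adapted to a filtration $(\mathcal F_t)$, where $X_t$ is a lazy stochastic matrix on $N$ states and $Y_{t+1}$ has law $X_t(Y_t,\cdot)$ given $\mathcal F_t$. Suppose that $X_t$ and $X_{t+1}$ are $\Delta_t$-close, where $\Delta_t$ may be random. Then, for $T\ge2$, the laws $\pi_t$ of $Y_t$ satisfy*

$$\sum_{t<T}\|\pi_{t+1}-\pi_t\|_1=O\Big(N^7\ln^2T\,\Big(1+\mathbb E\sum_{t<T}\Delta_t\Big)\Big).$$

*Proof:* Let $e_y$ be the indicator row vector of $y$. We have

$$\pi_{t+1}-\pi_t=\mathbb E[e_{Y_t}D_0(X_t)],\qquad \mathbb E[e_{Y_{s+1}}D_d(X_s)]=\mathbb E[e_{Y_s}D_{d+1}(X_s)].$$

Telescoping yields

$$\pi_{t+1}-\pi_t=\mathbb E[e_{Y_1}D_{t-1}(X_1)]+\sum_{s<t}\mathbb E\Big[e_{Y_{s+1}}\big(D_{t-s-1}(X_{s+1})-D_{t-s-1}(X_s)\big)\Big].$$

Apply Lemma 2 and sum over $t$. □

### A.4 Proof of Theorem 3

We may assume that $A^9\sqrt{mT}\le T$. Set $r_t=0$ outside $\{1,\dots,T\}$. The *type* of a block is the pair $(a,b)$ of the previous and the current action.

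Let $M$ be the length of a block when it is not cut off at time $T$, and let $u_i=\mathbb P(M>i)$ for $i\ge0$. Then

$$\bar u:=\sum_iu_i=k/\rho,\qquad 2\sum_ii\,u_i\le\mathbb E[M^2]\le k(k+1)/\rho^2.$$

**Step 1. Strategies that are constant on blocks.** Let $\psi:\mathcal A^2\to\mathcal A$. Let $\mathrm{Reg}(\psi)$ be the expected regret against playing $\psi(a,b)$ throughout each block of type $(a,b)$. We follow the reduction of [5].

Condition on the ticks. In a given block, let $L(b')$ be the sum of $1-r_t(b')$ over its rounds up to time $T$, and let $\hat L(b')=L(b)\mathbb I_{b'=b}/p(b)$. Row $c$ of $Q_a$ runs exponential weights on the nonnegative losses $p(c)\hat L$. Summing over the blocks whose previous action is $a$, the standard bound for exponential weights reads

$$\sum p(c)\Big[\langle Q_a(c,\cdot),\hat L\rangle-\hat L(\psi(a,c))\Big]\le\frac{\ln A}\eta+\frac\eta2\sum Q_a(c,b)\,p(c)^2\hat L(b)^2,$$

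where $Q_a$ is taken at the start of each block.

Sum over $a$ and $c$, use $pQ_a=p$, and take expectations. The left side becomes $\mathrm{Reg}(\psi)$. Each block contributes to the last term at most $\eta A/2$ times its squared length. The sum of the squared lengths is the sum over rounds of the length of the current block, so its expectation is at most $2kT/\rho$. Hence

$$\mathrm{Reg}(\psi)\le\frac{A^2\ln A}\eta+2\eta AkmT.\tag{3}$$

**Step 2. The law of the player's state moves little.** Let $Y_t=(a,b,j)$, where $(a,b)$ is the current type and $j-1$ is the number of ticks so far in the block. There are $N=A^2k$ states.

After round $t$ the state stays fixed with probability $1-\rho\ge1/2$. If $j<k$, it moves to $(a,b,j+1)$ with probability $\rho$. If $j=k$, it moves to $(b,b',1)$ with probability $\rho\,x_b(b')$, where $x_b$ is computed after the update of round $t$. This defines $X_t$.

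One update changes the entries of row $c$ of $Q_a$ by a factor at most $e^{\eta p(c)/p(b)}$. By the Markov chain tree theorem (see [7]), $x_a(b')$ is proportional to a sum of products of entries of $Q_a$, each product containing at most one entry per row. So $x_a$ changes by a factor at most $e^{2\eta/p(b)}$. This stability argument appears in [8].

Since $\mathbb E[1/p(b)]=A$ given the ticks, Lemma 3 applies with $\mathbb E[\Delta_t]\le2\eta A$. Setting $\pi_t=0$ outside $\{1,\dots,T\}$, we obtain

$$V:=\sum_{t\in\mathbb Z}\|\pi_t-\pi_{t-1}\|_1=O\big(A^{14}\ln^9T\,(1+\eta AT)\big).\tag{4}$$

**Step 3. Remove the clock.** Fix $g:\mathcal A^m\to\mathcal A$. Let $g_i(a,b)=g(a^{m-i}b^i)$ for $0\le i<m$, and $g_i(a,b)=g(b^m)$ for $i\ge m$.

We have $\mathbb P(M\le m)\le\binom mk\rho^k\le T^{-2}$. So with probability at least $1-1/T$, all blocks are longer than $m$. In that case $g$ plays $g_i(a,b)$ at round $s+i$ of a block of type $(a,b)$ that starts at $s$.

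Let $\nu_s(a,b)$ be the probability that such a block starts at $s$. Its length is independent of this event. The expected regret against $g$ is therefore at most

$$1+\sum_{s=1}^T\sum_{a,b}\nu_s(a,b)\sum_iu_i\big[r_{s+i}(g_i(a,b))-r_{s+i}(b)\big].$$

This expression equals

$$1+\sum_i\frac{u_i}{\bar u}\,\mathrm{Reg}(g_i)+\sum_{s=1}^T\langle\nu_s,h_s\rangle,\tag{5}$$

where

$$h_s(a,b)=\sum_{i,i'}\frac{u_iu_{i'}}{\bar u}\big[r_{s+i}(g_i(a,b))-r_{s+i'}(g_i(a,b))\big],\qquad|h_s(a,b)|\le\bar u.$$

Write $\pi^1_s(a,b)=\pi_s(a,b,1)$. For $1\le s\le T$ we have $\pi^1_s=(1-\rho)\pi^1_{s-1}+\nu_s$, that is,

$$\nu_s=\rho\,\pi^1_s+(1-\rho)(\pi^1_s-\pi^1_{s-1}).$$

The second part contributes at most $\bar uV$ to the last sum in (5). For the first part, we collect the terms that involve the same $r_t$:

$$\rho\sum_s\langle\pi_s^1,h_s\rangle\le\rho\sum_{i,i'}\frac{u_iu_{i'}}{\bar u}\sum_t\|\pi^1_{t-i}-\pi^1_{t-i'}\|_1\le\rho V\sum_{i,i'}\frac{u_iu_{i'}}{\bar u}(i+i')\le\frac{k(k+1)}\rho V.$$

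So the last sum in (5) is $O(k^2mV)$.

**Step 4. Conclusion.** Combining (3), (4) and (5),

$$R_T^m=O\Big(\frac{A^2\ln A}\eta+A^{14}m\,(1+\eta AT)\ln^{11}T\Big).$$

Our initial assumption gives $A^{14}m\le A^5\sqrt{mT}$. Substituting $\eta=A^{-6}(mT)^{-1/2}$ proves the theorem. □
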